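# Minkowski Additive Selections in Dimension at least Three are Averages of Supporting Points, with Consequences for Set Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several set differences and directional derivatives in set optimization are built from rules which choose a point of each compact convex set and respect Minkowski sums. Steiner points of supporting faces are an example. We show that in $\mathbb R^m$ with $m\ge3$ every such rule is an average of additively chosen supporting points, taken with respect to a unique probability measure on the unit sphere. The rule is defined on all nonempty compact convex sets, and no continuity, measurability or symmetry is assumed. The statement is false for $m=2$.

Consequently, for $m\ge3$ every continuous rule is a generalized Steiner point. For all $m\ge2$ we prove, again without continuity, that the Steiner point is the only rule which commutes with rotations. For $m\ge3$ and maps with strictly convex values, all additive point representations adapted to a set order relation lead to the same directional differentiability as generalized Steiner sets.

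**Key Words:** Set optimization, Set difference, Directional derivative, Additive selection, Steiner point, Generalized Steiner set

**Mathematics subject classifications (MSC 2020):** 52A20, 49J53, 26E25, 54C65

# 1 Introduction.

In set optimization with the set approach, the values of the objective map are compared as whole sets, see [1]. First-order optimality conditions then call for a difference quotient, and hence for a way to subtract sets.

For strictly convex sets, Jahn [2] subtracts supporting points which belong to the same direction. Baier, Eichfelder and Gerlach [3] extend this to all compact convex sets. They represent a set $A$ by the Steiner points of its supporting faces $Y(l,A)$ and differentiate in the resulting Banach space of generalized Steiner sets. They also point out that this differentiability is a strong requirement.

Their calculus rests on two properties of the chosen points: they belong to the set, and they add up under Minkowski addition. We call a rule with these properties an *additive selection*. One would like to know whether supporting faces are merely a convenient source of such rules, or whether different rules exist which give a better difference and a better derivative. To decide this, one has to know the structure of all additive selections.

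Earlier results concern particular classes. Dentcheva [4] and Baier and Farkhi [5] construct additive selections, the generalized Steiner points, by averaging supporting points. Przesławski [6, 7] studies the Lipschitz continuous ones. Živaljević [8] characterizes those which always choose an extreme point. Grünbaum [9] asked whether additivity and equivariance single out the Steiner point, and Sallee [10] gave a discontinuous counterexample. The characterizations by Shephard [11], Meyer [12] and Schneider [13] assume continuity, and Berg [14] treats polytopes.

We prove that for $m\ge3$ every additive selection $s$ on the nonempty compact convex subsets of $\mathbb R^m$ has the form
$$s(A)=\int_{S_{m-1}}E(A)(l)\,d\mu(l),\qquad E(A)(l)\in Y(l,A),$$
where $\mu$ is a probability measure determined by $s$, and $E$ is additive in $A$. In other words, an additive selection draws a linear objective at random, maximizes it with some additive tie-breaking rule, and returns the mean. The restriction on the dimension is necessary, as it is in Gleason's theorem [15]. A related representation in decision theory is due to Gul and Pesendorfer [16]. There the sets are finite and linearity is imposed on a whole choice distribution, whereas here only one point is given.

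The proof is short for sets with smooth support functions. The main work is the passage to arbitrary sets. Without continuity, approximation by smooth sets or by polytopes gives no information, and $s$ might respond to the singular part of the Hessian of a support function. We localize $s$ to a vector measure on the sphere and estimate it along great circles. We then show that the radial component of the possible error vanishes. This uses a monotone transport map and a quantitative form of the fact that the singular part of the Hessian of a convex function has rank one, cf. [17].

Section 2 collects notation and tools. In Section 3 we prove the representation theorem and deduce the characterizations of continuous selections and of the Steiner point. In Section 4 we apply the theorem to set differences and directional derivatives, and we relate the outcome to [2, 3, 5].

# 2 Notation and basic results.

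Let $m\ge2$. We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm, and $\mathcal B(x,r)$ for closed balls. The unit sphere is $S_{m-1}$, with uniform probability measure $\mu_0$. The orthogonal projection onto $v^\perp$ is $\Pi_v$. The letter $c$ denotes positive constants which may change from line to line.

Let $\mathcal C(\mathbb R^m)$ be the family of nonempty compact convex sets with the Hausdorff metric. A set $A\in\mathcal C(\mathbb R^m)$ has the *support function* $h_A(l):=\max_{a\in A}l\cdot a$ and the *supporting faces* $Y(l,A):=\{a\in A\mid l\cdot a=h_A(l)\}=\partial h_A(l)$. For almost every $l$ the face is a singleton $\{y(l,A)\}$. If this holds for all $l\in\mathcal T\subset S_{m-1}$, we say that $A$ has *unique support on $\mathcal T$*. Strictly convex sets have unique support on $S_{m-1}$. The *Steiner point* is $\operatorname{St}(A):=\int y(l,A)\,d\mu_0(l)$.

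The map $(l,A)\mapsto Y(l,A)$ has a closed graph and is additive in $A$. By [18, Theorem 24.6], if $t_k\downarrow0$ and $w_k\to w$, then
$$\text{every cluster point of points } y_k\in Y(l+t_kw_k,A)\text{ lies in }Y(w,Y(l,A)).\tag{1}$$

We use the following known results.

**Lemma 2.1.**

(a) [19, 20] *A convex function on $\mathbb R^n$ has a second-order Taylor expansion almost everywhere. On each ball it agrees with a compactly supported $C^2$ function outside a set of arbitrarily small measure.*

(b) [21] *Let $U\subset\mathbb R^n$ be an open ball, and let $\nu$ be a measure on $\mathbb R^n$ with bounded support and total mass $\operatorname{vol}U$. There is a convex function on $U$ whose gradient maps the Lebesgue measure on $U$ to $\nu$.*

(c) [22, Chap. 2] *Let $\nu,\lambda$ be Radon measures on $\mathbb R^n$. Then $\nu$-almost every $x$ is a Lebesgue point of a given $\nu$-integrable function. Moreover, $\lim_{r\downarrow0}\lambda(\mathcal B(x,r))/\nu(\mathcal B(x,r))$ exists and is finite $\nu$-a.e., and it is zero $\nu$-a.e. if the two measures are mutually singular.*

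**Definition 2.2.** A map $s:\mathcal C(\mathbb R^m)\to\mathbb R^m$ is an *additive selection* if $s(A)\in A$ and $s(A+B)=s(A)+s(B)$ for all $A,B\in\mathcal C(\mathbb R^m)$.

Homogeneity always means positive homogeneity, of degree one unless stated otherwise. Smoothness of homogeneous functions refers to $\mathbb R^m\setminus\{0\}$. Let $\mathcal D$ be the linear space of differences of support functions. A *weight* is a smooth function $\chi$ on $S_{m-1}$, extended with degree zero. For a homogeneous Lipschitz function $f$ we have, in the sense of distributions,
$$D^2(\chi f)=\chi D^2f+T(\chi,f),\qquad T(\chi,f):=\nabla\chi\otimes\nabla f+\nabla f\otimes\nabla\chi+fD^2\chi .\tag{2}$$
The field $T(\chi,f)$ has degree $-1$, is bounded on $S_{m-1}$, and annihilates $u$ at the point $u$. Hence, for $\chi\ge0$, the function $\chi h_A+M|\cdot|$ is convex for some $M$ depending only on $\chi$ and on a bound for $A$. In particular, $\mathcal D$ is closed under multiplication by weights.

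We regularize by $f_\varepsilon(u):=\int_{SO(m)}f(Qu)\varrho_\varepsilon(Q)\,dQ$, where $\varrho_\varepsilon\ge0$ is a smooth approximate identity. For a support function $f$, the $f_\varepsilon$ are smooth and uniformly Lipschitz support functions. They converge to $f$ locally uniformly, and locally in $C^2$ wherever $f$ is smooth.

**Lemma 2.3.** *An additive selection extends to a linear map $s:\mathcal D\to\mathbb R^m$ by $s(h_A-h_B):=s(A)-s(B)$. Every homogeneous $C^2$ function $f$ belongs to $\mathcal D$, and $|s(f)|\le c\|f\|_{C^2(S_{m-1})}$.*

*Proof.* Additivity makes the extension well defined. The map $t\mapsto s(tA)$ is additive and locally bounded on $[0,\infty)$, hence linear. For $M=c\|f\|_{C^2}$, both $f+M|\cdot|$ and $M|\cdot|$ are support functions of subsets of $\mathcal B(0,cM)$. $\square$

# 3 Additive selections as averages of supporting points

## 3.1 Smooth support functions.

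The following proposition is the only step which needs three dimensions.

**Proposition 3.1.** *Let $m\ge3$ and let $s$ be an additive selection. There is a Borel probability measure $\mu$ on $S_{m-1}$ such that*
$$s(f)=\int\nabla f\,d\mu\qquad\text{for all homogeneous } C^2\text{ functions } f.\tag{3}$$

*Proof.* Suppose first that $s(f)=\int f\kappa\,d\mu_0$ on $\mathcal D$ with a smooth field $\kappa:S_{m-1}\to\mathbb R^m$. Extend $\kappa$ with degree $-m-1$.

Let $|v|=1$ and let $k$ be smooth and homogeneous on $v^\perp$. Then $k\circ\Pi_v$ is a difference of support functions of subsets of $v^\perp$, so $v\cdot s(k\circ\Pi_v)=0$. A function of degree $-m$ has the same surface integral over the sphere as over the cylinder $\{|\Pi_vu|=1\}$. As $k$ is arbitrary,
$$\int_{\mathbb R}v\cdot\kappa(x+tv)\,dt=0\qquad\text{for every line } x+\mathbb Rv\text{ which misses the origin.}$$

We now use the classical argument that such a field is closed. Restrict the form $\kappa\cdot du$ to an affine two-dimensional plane which misses the origin. By Stokes' theorem its curl, which is integrable, has integral zero over every strip. So the Fourier transform of the curl vanishes, and so does the curl. Thus $w\cdot D\kappa(u)w'=w'\cdot D\kappa(u)w$ whenever $u,w,w'$ are linearly independent. Since $m\ge3$, the matrix $D\kappa(u)$ is symmetric.

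By Euler's relation, $\nu(u):=u\cdot\kappa(u)/m$ satisfies $\nabla\nu=-\kappa$. For $f\in\mathcal D$ the function $f\nu$ has degree $1-m$, and the divergence theorem on a spherical shell gives $\int\nabla(f\nu)\,d\mu_0=0$. Hence
$$s(f)=\int\nu\,\nabla f\,d\mu_0 .$$
Singletons show that $\int\nu\,d\mu_0=1$. For an $m$-simplex $A$, the barycentric coordinates of $s(A)$ are therefore the integrals of $\nu$ over the normal cones at the vertices. They are nonnegative, and every full-dimensional simplicial cone occurs as such a normal cone. So $\nu\ge0$, and (3) holds with $\mu=\nu\mu_0$.

For general $s$ and smooth $f$, put $s_\varepsilon(f):=\int Q\,s(f\circ Q)\varrho_\varepsilon(Q)\,dQ$. By Lemma 2.3, $s$ is a vector-valued distribution on the sphere. Its convolution $s_\varepsilon$ thus has the form $\int f\kappa_\varepsilon\,d\mu_0$ with $\kappa_\varepsilon$ smooth. Since $Q\,s(Q^\top A)\in A$, we have $\int h_A\kappa_\varepsilon\,d\mu_0\in A$ whenever $h_A$ is smooth, and by approximation for all $A$. The first part yields probability measures representing $s_\varepsilon$. A weak cluster point satisfies (3) for smooth $f$, and by Lemma 2.3 for all $C^2$ functions. $\square$

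Formula (3) determines $\mu$. Indeed, with the unit vectors $e^j$ it gives
$$m\int\chi\,d\mu=\sum_{j=1}^m e^j\cdot s(u_j\chi)\qquad\text{for every weight }\chi.\tag{4}$$

**Example 3.2.** For $A\in\mathcal C(\mathbb R^2)$ let $s(A)$ be the centre of the smallest axis-parallel box containing $A$, that is, $e^j\cdot s(f)=\frac12(f(e^j)-f(-e^j))$. This point belongs to $A$, see also [23]. The reason is that every closed half-plane containing the centre contains a side of the box, and $A$ meets every side.

If (3) held, then (4) would concentrate $\mu$ on $\{\pm e^1,\pm e^2\}$. Take a smooth $f$ which vanishes at these four points and has a nonzero gradient at exactly one atom of $\mu$. Then $s(f)=0\ne\int\nabla f\,d\mu$. So Proposition 3.1 fails for $m=2$.

Up to and including Proposition 3.9 we work under the following assumption.

**Assumption 1.** *Let $m\ge2$, and let $s$ be an additive selection which satisfies (3) with a probability measure $\mu$.*

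## 3.2 Localization and estimates along lines.

A vector $v\ne0$ is *admissible* for a closed set $K\subset S_{m-1}$ if the points $\pm v/|v|$ lie outside $K$ and are not atoms of $\mu$. The next lemma bounds $v\cdot s(g)$ by second derivatives in the direction $v$ alone.

**Lemma 3.3.** *Let $v$ be admissible for $K$. Let $g\in\mathcal D$, and let $R$ be a symmetric matrix field of degree $-1$ which is bounded on $S_{m-1}$ and satisfies $R(u)u=0$. Suppose that $g$ and $R$ vanish outside the cone over $K$ and that $D^2g\ge-R$. Let $\gamma\ge0$ be continuous, of degree $-1$ and zero near $\pm v$, with $v\cdot Rv\le\gamma$. Then*
$$v\cdot s(g)\ge-\int\!\int_{-\infty}^0\gamma(u+tv)\,dt\,d\mu(u).$$

*Proof.* We may assume that $|v|=1$ and, approximating from above, that $\gamma$ is smooth. The inner integral $\theta_0(u)$ has degree zero, is smooth off the axis $\mathbb Rv$, and vanishes near $-v$. Let $\bar\theta$ be its supremum.

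Let $\zeta$ be a smooth nondecreasing function of $u\cdot v/|u|$ which equals $1$ near $v$ and is supported in a small cap around $v$ where $\gamma=0$. Put
$$\theta:=(1-\zeta)\theta_0+\zeta\bar\theta,\qquad\Phi(u):=\int_{-\infty}^0\theta(u+tv)\,dt .$$
Then $\Phi$ is homogeneous and smooth off the axis, with $\partial_v\Phi=\theta$ and $\partial_v^2\Phi\ge\gamma$. It vanishes near $-v$. Near $v$ it equals $\bar\theta\,u\cdot v+k(\Pi_vu)$, where $k$ is smooth and homogeneous on $v^\perp$. For $\delta>0$ let
$$\Psi(u):=\Phi(u)+\delta|u|+M|\Pi_vu| .$$

For large $M$ the function $\Psi$ is convex near $\pm v$. At a point $u\in S_{m-1}$ away from $\pm v$, write $\xi\in u^\perp$ as $\xi_1+\xi_2$ with $\xi_1\in\operatorname{span}\{u,v\}$ and $\xi_2\perp u,v$. Let $W$ be either $D^2\Phi$ or $D^2\Phi-R$. Then $W$ is bounded and $\xi_1\cdot W\xi_1\ge0$, so for large $M$
$$\xi\cdot W\xi\ge-2c|\xi_1||\xi_2|-c|\xi_2|^2\ge-\tfrac\delta2|\xi|^2-M|\xi_2|^2 .$$
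The Hessians of $|u|$ and $|\Pi_vu|$ contribute $|\xi|^2$ and at least $|\xi_2|^2$, respectively. Hence $\Psi$ is convex, and $D^2\Psi\ge R+\frac\delta2D^2|\cdot|$ near $K$.

It follows that $g+\Psi_\varepsilon$ is a support function for small $\varepsilon$. The selection property and (3) give
$$v\cdot s(g)+\int\partial_v\Psi_\varepsilon\,d\mu=v\cdot s(g+\Psi_\varepsilon)\ge-\Psi_\varepsilon(-v).$$
As $\pm v$ are not atoms, the limit $\varepsilon\to0$ yields $v\cdot s(g)\ge-\int\theta\,d\mu-2\delta$. Now let $\delta\to0$ and shrink the support of $\zeta$ to $v$. $\square$

For $A\in\mathcal C(\mathbb R^m)$ and a weight $\chi$ we define
$$\tau_A(\chi):=s(\chi h_A)-\int h_A\nabla\chi\,d\mu .\tag{5}$$
This is additive in $A$, and $\tau_A(1)=s(A)$. If $h_A$ is smooth, then $\tau_A(\chi)=\int\chi\nabla h_A\,d\mu$.

Now fix $A$ and write $f:=h_A$ and $\tau:=\tau_A$. Choose regularizations $f_k\to f$ such that $\nabla f_k$ converges weakly in $L^2(\mu)$ to some $p$. The distance from $\nabla f_k(u)$ to the convex set $Y(u,A)$ tends to zero, so $p(u)\in Y(u,A)$ for $\mu$-almost all $u$. The error to be studied is
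$$\sigma(\chi):=\tau(\chi)-\int\chi p\,d\mu=\lim_{k\to\infty}s\big(\chi(f-f_k)\big).$$

**Lemma 3.4.** *If $\chi\ge0$ is a weight and $v$ is admissible for its support, then*
$$v\cdot\sigma(\chi)\ge-\liminf_{k\to\infty}\int\!\int_{-\infty}^0(\chi\,\partial_v^2f_k)(u+tv)\,dt\,d\mu(u).\tag{6}$$
*Moreover, $\sigma$ and $\tau$ are finite $\mathbb R^m$-valued measures on $S_{m-1}$.*

*Proof.* Let $|v|=1$. We apply Lemma 3.3 to $g=\chi(f-f_k)$ and $R=\chi D^2f_k-T(\chi,f-f_k)$, see (2).

The support of $\chi$ meets the cylinder $\{|\Pi_vu|=1\}$ in a bounded set. Let $\varepsilon_k\to0$ bound $|f-f_k|$ on the unit neighbourhood of this set. For $0<\delta<1$ put
$$q_\delta(u):=\big(f(u+\delta v)+f(u-\delta v)-2f(u)\big)/\delta\ge0 .$$
The derivative of a convex function lies between its backward and forward difference quotients. Thus $|\partial_v(f-f_k)|\le q_\delta+4\varepsilon_k/\delta$ on the set above, and on the cylinder
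$$v\cdot Rv\le\gamma:=\chi\,\partial_v^2f_k+2|\partial_v\chi|\,(q_\delta+4\varepsilon_k/\delta)+\varepsilon_k|\partial_v^2\chi| .$$
Extend $\gamma$ with degree $-1$. Since $\int_{\mathbb R}q_\delta(u+tv)\,dt=\delta(f(v)+f(-v))$, the last two terms contribute at most $c(\delta+\varepsilon_k/\delta)$ to each line integral. Letting $k\to\infty$ and then $\delta\to0$ proves (6).

The inner integral in (6) is at most $c\|\chi\|_\infty$. For a small cap there is a basis of admissible vectors. Using (6) for these vectors and their negatives, together with a partition of unity, we get $|\sigma(\chi)|\le c\|\chi\|_\infty$ for all $\chi\ge0$. For signed $\chi$, apply this to $\chi+\|\chi\|_\infty$. $\square$

From now on let $n:=m-1$. A *chart* is a choice of orthonormal coordinates $u=(u',u_m)$, with the hemisphere $\{u_m>0\}$ identified with $\mathbb R^n$ by $x=u'/u_m$. Weights and measures on the hemisphere are transferred to $\mathbb R^n$. A prime on a vector or a vector measure denotes its first $n$ components. The function $\hat f(x):=f(x,1)$ is convex and Lipschitz, and
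$$Y((x,1),A)=\{(q,\hat f(x)-q\cdot x)\mid q\in\partial\hat f(x)\}.\tag{7}$$
If $g$ has compact support in $\mathbb R^n$, then $s(g)$ refers to its homogeneous extension, which is zero on $\{u_m\le0\}$.

Let $v=(a,1)$, $u=(x,1)$ and $\varphi_k(\lambda):=\hat f_k(a+\lambda(x-a))$. With $\lambda=1/(1+t)>0$ we have $\partial_vf_k(u+tv)=\varphi_k(\lambda)-\lambda\varphi_k'(\lambda)$. Let $\chi\ge0$ be smooth with compact support in $\mathbb R^n$, and let $a\notin\operatorname{supp}\chi$ lie outside a fixed countable set. Then (6) becomes
$$(a,1)\cdot\sigma(\chi)\ge-\liminf_{k\to\infty}\int_{\mathbb R^n}\int_1^\infty\lambda\,\chi(a+\lambda(x-a))\,\varphi_k''(\lambda)\,d\lambda\,d\mu(x).\tag{8}$$

Suppose in addition that $\mu(\{u_m=0\})=0$. Let $\bar\mu$ be the image of $\mu$ under $u\mapsto u'/u_m$, where both hemispheres are used. The part of $u+\mathbb Rv$ in the upper half-space is mapped into the line $L(a,y)$ through $a$ and $y=u'/u_m$. Let $\xi$ be a unit vector along this line. Applying (6) to $\pm v$ gives
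$$|(a,1)\cdot\sigma(\chi)|\le\liminf_{k\to\infty}\int I_k(a,y)\,d\bar\mu(y),\qquad I_k(a,y):=\int_{L(a,y)}|x-a|\,\chi\,\partial_\xi^2\hat f_k\,d\mathcal H^1(x).\tag{9}$$

## 3.3 The radial component of the error.

We show that $u\cdot d\sigma(u)=0$. The first step is to exclude an absolutely continuous part of $\sigma$, and it needs two lemmas.

**Lemma 3.5.** *Let $g$ have compact support in $\mathbb R^n$, and let $\Psi$ and $\Psi+g$ be convex on $\mathbb R^n$. Suppose that $\Psi$ is $\varepsilon$-Lipschitz on every line parallel to the unit vector $w$. Then $g\in\mathcal D$ and $|w\cdot s(g)'|\le2\varepsilon$.*

*Proof.* Let $U$ be a closed ball with $\operatorname{supp}g\subset\operatorname{int}U$. For a convex function $\phi$ put
$$A_\phi:=\operatorname{co}\{(q,\phi(x)-q\cdot x)\mid x\in U,\ q\in\partial\phi(x)\}.$$
Then $h_{A_\phi}(z,t)$ is the maximum of $t\phi(x)+q\cdot(z-tx)$ over these pairs $(x,q)$. It equals $t\phi(z/t)$ if $t>0$ and $z/t\in U$.

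In all other cases the maximum is attained with $x\in\operatorname{bd}U$. Indeed, by convexity the expression does not decrease when $x$ moves towards $z/t$ for $t>0$, away from $z/t$ for $t<0$, and in the direction $z$ for $t=0$.

Hence $h_{A_{\Psi+g}}-h_{A_\Psi}=g$. All subgradients $q$ of $\Psi$ satisfy $|w\cdot q|\le\varepsilon$. The same holds for $\Psi+g$, which is convex and equals $\Psi$ outside $U$. The selection property gives the claim. $\square$

**Lemma 3.6.** *Let $B_j=\mathcal B(x_j,r_j)$ be countably many balls in a bounded subset of $\mathbb R^n$, with no point in more than $L$ of them. Let $g_j$ be supported in $B_j$, with $g_j+|\cdot|^2$ convex. Then $g:=\sum_jg_j\in\mathcal D$, and with $c$ depending only on $n$,*
$$|s(g)'|\le cL\Big(\sum_jr_j^n\Big)^{1/n}.$$

*Proof.* Put $\varepsilon:=2500(\sum_jr_j^n)^{1/n}<\infty$. By Lemma 2.1 (b) there is a convex $\phi$ on $\{|q|<\varepsilon\}$ whose gradient takes the value $x_j$ on a set of volume at least $\operatorname{vol}\mathcal B(0,2500r_j)$. The function $\psi(x):=\sup_{|q|<\varepsilon}(q\cdot x-\phi(q))$ is convex and $\varepsilon$-Lipschitz, and $\partial\psi(x_j)$ contains that set. Hence
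$$2500\,r_j\le\omega_j:=\operatorname{diam}\partial\psi(B_j)\le2\varepsilon .$$
Choose $q_j^\pm\in\partial\psi(B_j)$ with $q_j^+-q_j^-=\omega_je_j$ and $|e_j|=1$.

Split the indices into at most $c$ classes such that in each class all $e_j$ lie within $1/4$ of one unit vector $e$. It suffices to treat one class and to prove $|w\cdot s(g)'|\le2L\varepsilon$ for every unit vector $w$ with $|w-e|\le1/4$. Fix such a $w$. Since $|e_j-w|\le1/2$, every $y\in\mathbb R^n$ satisfies
$$|e_j\cdot y|\ge|y|/4\quad\text{or}\quad|\Pi_wy|\ge|y|/4.\tag{10}$$

Write $y=x-x_j$ and $\alpha_j(x):=\psi(x_j)+\frac12(q_j^++q_j^-)\cdot y$. Then $|\psi-\alpha_j|\le\omega_jr_j$ on $B_j$. The subgradient inequalities for $q_j^\pm$ give
$$\psi-\alpha_j\ge\tfrac12\omega_j|e_j\cdot y|-2\omega_jr_j\quad\text{on }\mathbb R^n .$$
Let $\tilde\psi(x):=\psi(x)+100|\Pi_wx|^2$, and let $\tilde\alpha_j$ be the affine function with $\tilde\psi-\tilde\alpha_j=\psi-\alpha_j+100|\Pi_wy|^2$. Define
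$$P_j:=\tilde\alpha_j+3\omega_jr_j+|y|^2,\qquad R_j:=\sqrt{\omega_jr_j}\ge50r_j .$$

On $B_j$ we have $\tilde\psi-\tilde\alpha_j\le2\omega_jr_j$, so $P_j>\tilde\psi$ there. On the sphere $|y|=R_j$, (10) gives
$$\tilde\psi-\tilde\alpha_j\ge\min\{\omega_jR_j/8,\ 100R_j^2/16\}-2\omega_jr_j>4\omega_jr_j=P_j-\tilde\alpha_j .$$
Let $\Psi_j$ equal $\max\{\tilde\psi,P_j\}$ on $\mathcal B(x_j,R_j)$ and $\tilde\psi$ elsewhere. This function is convex, and $0\le\Psi_j-\tilde\psi\le6\omega_jr_j$.

Put $\Psi:=\sup_j\Psi_j$. On each line parallel to $w$ it is convex and within bounded distance of an $\varepsilon$-Lipschitz function, so it is $\varepsilon$-Lipschitz there. The open set $\{\Psi>\tilde\psi\}$ contains all $B_j$. Only finitely many of the numbers $\omega_jr_j$ exceed any given positive bound. So on this open set $\Psi$ is locally a maximum of finitely many $P_j$, and $\Psi-|\cdot|^2$ is locally convex.

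Consequently $L\Psi$ plus any finite partial sum of the $g_j$ is convex. In the limit, $L\Psi+g$ is convex, and Lemma 3.5 applies. $\square$

**Proposition 3.7.** *The measure $\sigma$ is singular with respect to $\mu_0$.*

*Proof.* Fix a chart. By Lemma 2.1 (a), almost all of $\mathbb R^n$ is covered by countably many compact sets $Z$ of the following kind: for some compactly supported $C^2$ function $\phi$, the function $G:=\hat f-\phi$ satisfies $|G|\le c\,d^2$, where $d:=\operatorname{dist}(\cdot,Z)$. Here we use that $\nabla G=0$ almost everywhere on $\{G=0\}$. Since $D^2G\ge-cI$, we also have $|\nabla G|\le c\,d$ almost everywhere. We show that $\sigma'$ vanishes on such a set $Z$.

Let $\chi\ge0$ be smooth with compact support. Take a Whitney partition of unity $(\chi_j)$ of $\mathbb R^n\setminus Z$, see [24, Chap. VI]. Each $\chi_j$ is supported in a ball $B_j$ whose radius $r_j$ is comparable to $d$ on $B_j$. These balls have bounded overlap, and $|D^i\chi_j|\le cr_j^{-i}$ for $i=1,2$. Keep only the balls which meet $\operatorname{supp}\chi$. Then $\sum_jr_j^n<\infty$, and $D^2(\chi\chi_jG)\ge-cI$ uniformly in $j$.

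For $\chi^N:=\chi\,(1-\sum_{j\le N}\chi_j)$ we have $\chi^NG=\sum_{j>N}\chi\chi_jG$. So Lemma 3.6 gives $s(\chi^NG)'\to0$. On the other hand, (3) and (5) give, for the homogeneous extensions,
$$s(\chi^NG)=\tau(\chi^N)-\int\chi^N\nabla\phi\,d\mu+\int(f-\phi)\nabla\chi^N\,d\mu .$$
The last integrand is uniformly bounded and tends to zero pointwise. Moreover $\chi^N\to\chi1_Z$, and $p=\nabla f=\nabla\phi$ holds $\mu$-a.e. on $Z$. Hence $\int_Z\chi\,d\sigma'=0$.

Thus on every open hemisphere the density of the absolutely continuous part of $\sigma$ is almost everywhere parallel to the centre of that hemisphere. Using a countable dense set of centres, we see that the density is zero. $\square$

**Proposition 3.8.** *The scalar measure $u\cdot d\sigma(u)$ is zero.*

*Proof.* Write $\sigma=\vartheta\nu$ with $\nu:=|\sigma|$, and suppose that the claim fails. Choose a chart with $\mu(\{u_m=0\})=0$ in which $(z,1)\cdot\vartheta(z)\ne0$ on a set of positive $\nu$-measure.

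Let $\beta$ be smooth, radial and radially nonincreasing, equal to $1$ on $\mathcal B(0,1)$ and to $0$ outside $\mathcal B(0,2)$. Put
$$\chi_{z,r}(x):=\beta((x-z)/r),\qquad\Theta_r(z):=r^{-n}\nu(\mathcal B(z,r)).$$
The function $\chi_{z,r}$ is an average of indicator functions of balls centred at $z$. By Lemma 2.1 (c) and Proposition 3.7, there are $r_0\in(0,1)$ and a bounded Borel set $Z$ with $\nu(Z)>0$ such that for all $z\in Z$
$$\nu(\mathcal B(z,r))\le c\,|(z,1)\cdot\sigma(\chi_{z,r})|\ \ (r\le r_0),\qquad\bar\mu(\mathcal B(z,r))\le c\,\nu(\mathcal B(z,r))\ \ (r>0),\tag{11}$$
and
$$\Theta_r(z)\to\infty\quad\text{as } r\downarrow0.\tag{12}$$

If $n=1$, use (9) with $a=z\pm t$ for a suitable $t\in(3r,4r)$. Then $I_k\le cr$, so (11) gives $\Theta_r(z)\le c$. This contradicts (12). From now on let $n\ge2$.

*Step 1: averaging over lines.* Let $\Lambda_1\ge\Lambda_2\ge0$ be the two largest eigenvalues of
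$$H_r(z):=r^{-n}\int\chi_{z,r}\,d(D^2\hat f),$$
and let $e$ be a unit eigenvector for $\Lambda_1$. As $\hat f$ is Lipschitz, $\Lambda_1\le c/r$. For $4r\le\rho\le r_0$ set
$$M_r(z):=\sqrt{\Lambda_1\Lambda_2}+1/\rho,\qquad U_r(z):=\sum_{j\ge1}4^jr\,\Theta_{4^jr}(z)\le cr^{1-n}.$$
We claim that on $Z$, with $c$ independent of $r$ and $\rho$,
$$\Theta_r\le c\rho\,\Theta_{4r}+cM_r\big(\rho^{2-n}+\rho\,U_r\big).\tag{13}$$

Let $\eta:=\max\{r/\rho,\sqrt{\Lambda_2/\Lambda_1}\}$, with $\eta:=1$ if $\Lambda_1=0$. We average (9), for $\chi=\chi_{z,r}$, over all $a$ in
$$\Omega:=\{a\mid|e\cdot(a-z)|\le\eta\rho,\ \ \rho\le|\Pi_e(a-z)|\le2\rho\}.$$
This set has volume $c\eta\rho^n$. It is symmetric about $z$, so the mean of the left-hand side of (9) is at least $|(z,1)\cdot\sigma(\chi)|$.

For $a\in\Omega$ and $x\in\operatorname{supp}\chi$ we have $\rho/2\le|x-a|\le3\rho$, and the direction $\xi$ of $x-a$ satisfies $|e\cdot\xi|\le6\eta$. Since the $\hat f_k$ are convex and uniformly Lipschitz, $I_k(a,y)\le c\rho$. We use this bound for $|y-z|\le4r$.

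For the remaining $y$, positive semidefiniteness of the Hessian gives
$$\chi\,\partial_\xi^2\hat f_k\le c\,g_k,\qquad g_k:=\chi\,\big(\eta^2\partial_e^2\hat f_k+\Delta_{e^\perp}\hat f_k\big),$$
where $\Delta_{e^\perp}$ is the Laplacian in the directions orthogonal to $e$. By the choice of $\eta$,
$$\lim_{k\to\infty}\eta^{-1}\int g_k\,dx\le r^n(\eta\Lambda_1+n\Lambda_2/\eta)\le cr^nM_r(z).$$
Every line meets $\Omega$ in a set of length at most $6\rho$. Polar coordinates centred at $y$, used once for $a$ and once for $x$, therefore yield
$$\int_\Omega I_k(a,y)\,da\le c\rho^2\,(|y-z|+\rho)^{n-1}\int g_k(x)\,|x-y|^{1-n}\,dx .$$

If $|y-z|>4r$, then $|x-y|\ge|y-z|/2$ on $\operatorname{supp}\chi$. So the mean of $I_k(\cdot,y)$ over $\Omega$ is at most
$$c\big(\rho^{2-n}+\rho|y-z|^{1-n}\big)\,\eta^{-1}\int g_k\,dx .$$
By (11), $\int_{|y-z|>4r}|y-z|^{1-n}\,d\bar\mu(y)\le cU_r(z)$. Now Fatou's lemma, Fubini's theorem and (11) give (13).

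*Step 2: a growth bound.* Let $r$ run through the small powers of $1/4$. We have $rM_r\le c$, $4r\Theta_{4r}\le U_r$ and $U_{r/4}=U_r+r\Theta_r$. Hence (13) implies
$$U_{r/4}\le(1+c\rho)U_r+c\rho^{2-n}.$$
Fix $\rho$ so small that $c\rho\le1/4$ both here and in (13). From now on constants may depend on $\rho$. Since $5/4<4^{1/4}$,
$$U_r\le cr^{-1/4}\quad\text{on } Z.\tag{14}$$

*Step 3: a square sum.* Take nested grids of half-open cubes $Q$ of diameter $r$, and define
$$\|g\|_r^2:=\sum_{Q\cap Z\ne\emptyset}r^n\sup_{Q\cap Z}g^2 .$$
Then $\|g\|_r\le\|g\|_{4r}$ and $\int_Z\Theta_r\,d\nu\le\|\Theta_r\|_r^2$.

For $z,\tilde z$ in one cube we have $\chi_{z,r}\le\chi_{\tilde z,3r}$, so $H_r(z)\le3^nH_{3r}(\tilde z)$. Therefore the product $\Lambda_1\Lambda_2$ at $z$ is at most $c\det(I+H_{3r}(\tilde z))$. The matrix $H_{3r}$ is the Hessian of a smooth convex function whose gradient is bounded independently of $r$. Thus the determinant is the Jacobian of an injective map at bounded distance from the identity. Its integral over a bounded set is bounded, and so $\|M_r\|_r\le c$.

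From (13) we obtain
$$\|\Theta_r\|_r\le\tfrac14\|\Theta_{4r}\|_{4r}+c\big(1+\sup_ZU_r\big).\tag{15}$$
With (14) this gives $\|\Theta_r\|_r\le cr^{-1/4}$. Hence $\int_Z\sum_rr\Theta_r\,d\nu\le c\sum_rr^{1/2}<\infty$, and $\sup_rU_r$ is finite $\nu$-a.e. on $Z$.

Replace $Z$ by a subset of positive measure on which this supremum is bounded. Inequality (15) holds for the new set as well, and it now gives $\int_Z\Theta_r\,d\nu\le\|\Theta_r\|_r^2\le c$. By Fatou's lemma this contradicts (12). $\square$

## 3.4 The representation theorem.

Once the radial component is known, (8) controls the tangential components exactly.

**Proposition 3.9.** *Let Assumption 1 be fulfilled. For every $A\in\mathcal C(\mathbb R^m)$ the measure $\tau_A$ has a density with respect to $\mu$, and this density lies in $Y(l,A)$ for $\mu$-almost all $l$.*

*Proof.* Fix a chart. Let $\beta\ge0$ be smooth with compact support in $\mathbb R^n\setminus\{0\}$. For $r>0$ and $a\in\mathbb R^n$ write $y:=(x-a)/r$, and use (8) with $\chi(x):=\beta(y)$. By Proposition 3.8 its left-hand side equals $-r\int\beta(y)\,y\cdot d\sigma'(x)$. With $b_y(\lambda):=\lambda\beta(\lambda y)$, the inner integral on the right is
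$$\int_1^\infty b_y\varphi_k''\,d\lambda=-r\beta(y)\,y\cdot\nabla\hat f_k(x)-\int_1^\infty b_y'\varphi_k'\,d\lambda .$$

Let $\hat f'(x;y)$ denote the directional derivative. For almost all $\lambda$ we have $\varphi_k'(\lambda)\to r\hat f'(x+r(\lambda-1)y;y)$, and $\nabla\hat f_k$ converges weakly to $p'$. Since $\tau=\sigma+p\mu$, we obtain for almost every $a$
$$\int\beta(y)\,y\cdot d\tau'(x)\le-\int\!\int_1^\infty b_y'(\lambda)\,\hat f'\big(x+r(\lambda-1)y;\,y\big)\,d\lambda\,d\mu(x).$$
Dominated convergence applies here and below. Indeed, only bounded $y$ contribute, $\int_1^\infty|b_y'|\,d\lambda\le c/|y|$, and $|\hat f'(\cdot;y)|\le c|y|$.

Multiply by $r^{-n}\psi(a)$, where $\psi\ge0$ is continuous with compact support. Integrate over $a$, substitute $a=x-ry$, and let $r\downarrow0$. We have $\hat f'(x+ty;y)\to\hat f'(x;y)$ as $t\downarrow0$, and $-\int_1^\infty b_y'\,d\lambda=\beta(y)$. Therefore
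$$\int\!\!\int\psi(x)\beta(y)\,y\cdot d\tau'(x)\,dy\le\int\!\!\int\psi(x)\beta(y)\,\hat f'(x;y)\,d\mu(x)\,dy .$$

Concentrating $\beta$ at a point $w\ne0$ gives $w\cdot\tau'\le\hat f'(\cdot;w)\,\mu$. Using a countable dense set of vectors $w$, we see that $\tau'$ has a $\mu$-density $q(x)\in\partial\hat f(x)$. By Proposition 3.8, $(x,1)\cdot\tau=\hat f\mu$. So the last component of $\tau$ has the density $\hat f(x)-q(x)\cdot x$, and (7) finishes the proof. $\square$

Following [3], for a nonempty set $\mathcal T\subset S_{m-1}$ let $\mathcal{GS}(\mathbb R^m,\mathcal T)$ be the Banach space of *generalized Steiner sets*. These are the bounded maps $\mathcal T\to\mathbb R^m$ with the supremum norm. We call a map $E:\mathcal C(\mathbb R^m)\to\mathcal{GS}(\mathbb R^m,S_{m-1})$ a *face embedding* if it is additive and $E(A)(l)\in Y(l,A)$ for all $A$ and $l$. The map with $E(A)(l)=\operatorname{St}(Y(l,A))$ is an example. Our main result is the following.

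**Theorem 3.10.** *Let $m\ge3$. A map $s:\mathcal C(\mathbb R^m)\to\mathbb R^m$ is an additive selection if and only if there are a Borel probability measure $\mu$ on $S_{m-1}$ and a face embedding $E$, with every $E(A)$ $\mu$-measurable, such that*
$$s(A)=\int_{S_{m-1}}E(A)(l)\,d\mu(l)\qquad\text{for all } A\in\mathcal C(\mathbb R^m).\tag{16}$$
*The measure $\mu$ is unique, and each $E(A)$ is unique up to a $\mu$-null set. For $m=2$ there are additive selections which are not of the form (16).*

*Proof.* Formula (16) defines an additive selection, because $A$ is closed and convex.

Conversely, take $\mu$ from Proposition 3.1 and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $l\in\operatorname{supp}\mu$ put
$$E(A)(l):=\lim_{k\to\mathcal U}\frac{\tau_A(\mathcal B(l,1/k))}{\mu(\mathcal B(l,1/k))},$$
and for all other $l$ put $E(A)(l):=\operatorname{St}(Y(l,A))$. This is additive in $A$. By Proposition 3.9 the quotients are averages of points of faces $Y(\tilde l,A)$ with $\tilde l$ close to $l$. As $Y(\cdot,A)$ has a closed graph and convex values, $E(A)(l)\in Y(l,A)$. By Lemma 2.1 (c), $E(A)$ agrees $\mu$-a.e. with the density of $\tau_A$. So (16) follows from $\tau_A(1)=s(A)$.

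Any representation (16) implies (3). This gives the uniqueness of $\mu$ by (4), and the last assertion by Example 3.2.

It remains to prove the uniqueness of $E(A)$. In any representation, $A\mapsto E(A)(l)$ is itself an additive selection, and its measure is the point mass at $l$. Proposition 3.9 applied to this selection gives, for its linear extension,
$$E(\chi h_A)(l)=\chi(l)E(A)(l)+h_A(l)\nabla\chi(l).$$
Integrating over $l$ shows that $E(A)\mu=\tau_A$. $\square$

The *generalized Steiner point* of a measure $\mu$ is $\operatorname{St}_\mu(A):=\int\operatorname{St}(Y(l,A))\,d\mu(l)$, cf. [4, 5].

**Corollary 3.11.** *Let $m\ge3$, and let $s$ be an additive selection with measure $\mu$.*

(a) *If $Y(l,A)$ is a singleton for $\mu$-almost all $l$, then $s(A)=\operatorname{St}_\mu(A)$ and $s$ is continuous at $A$. In particular, this holds for every strictly convex set.*

(b) *The selection $s$ is continuous on $\mathcal C(\mathbb R^m)$ if and only if every $A$ satisfies the hypothesis of (a). Thus every continuous additive selection is a generalized Steiner point.*

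*Proof.* Part (a) follows from (16), the closed graph of $Y$, and dominated convergence. It also gives one implication in (b).

Now let $s$ be continuous. Fix $w,z\in\mathbb R^m$ and a weight $\chi\ge0$ supported in $\{z\cdot l>0\}$. For $A_t:=(I+tzw^\top)A$ we have
$$Y(l,A_t)=(I+tzw^\top)\,Y\big(l+t(z\cdot l)w,A\big).$$
By (1), on $\operatorname{supp}\chi$ the number $w\cdot E(A_t)(l)$ tends to the maximum of $w\cdot y$ over $y\in Y(l,A)$ as $t\downarrow0$, and to the minimum as $t\uparrow0$.

For a fixed large $M$, the functions $\chi h_{A_t}+M|\cdot|$ are support functions which depend continuously on $t\in[-1,1]$. So $\tau_{A_t}(\chi)=\int\chi E(A_t)\,d\mu$ is continuous in $t$. Hence the maximum and the minimum agree $\chi\mu$-almost everywhere. Since $w$, $z$ and $\chi$ are arbitrary, the claim follows. $\square$

The next corollary replaces the continuity assumption of [11, 12, 13] by the requirement that the point belongs to the set.

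**Corollary 3.12.** *Let $m\ge2$, and let $s$ be an additive selection with $s(QA)=Qs(A)$ for all $Q\in SO(m)$ and all $A$. Then $s=\operatorname{St}$.*

*Proof.* By Proposition 3.9 it suffices to verify (3) with $\mu=\mu_0$. For $m\ge3$ the measure of Proposition 3.1 is unique, hence rotation invariant.

For $m=2$ identify $\mathbb R^2$ with $\mathbb C$, and extend $s$ complex linearly to functions of the angle $\theta$. Equivariance gives $e^{-ik\alpha}s(e^{ik\theta})=e^{i\alpha}s(e^{ik\theta})$ for all $\alpha$. So $s(e^{ik\theta})=0$ unless $k=-1$. The value for $k=-1$ is determined by the values of $s$ on singletons. The same holds for $\operatorname{St}$. Thus the two selections agree on trigonometric polynomials, and by Lemma 2.3 on all $C^2$ functions. $\square$

# 4 Consequences for set optimization

We use the following setting from [3].

**Assumption 2.** *The ordering cone $C\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior and dual cone $C^*$. The set $\mathcal T$ is one of*
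$$\mathcal T_u:=C^*\cap S_{m-1},\qquad\mathcal T_\ell:=-\mathcal T_u,\qquad\mathcal T_s:=\mathcal T_\ell\cup\mathcal T_u,\qquad S_{m-1}.$$

The first three choices belong to the $u$-less, the $\ell$-less and the set less order relation. Each of these relations is decided by the values of the support functions on the corresponding set [3, Lemma 3.11]. The embedding of [3] is $J_{\mathcal T}(A):=(\operatorname{St}(Y(l,A)))_{l\in\mathcal T}$.

## 4.1 Set differences based on additive selections

We describe the possible alternatives to $J_{\mathcal T}$. The index set is arbitrary, and the points need not be boundary points.

**Definition 4.1.** A family $\mathbf s=(s_i)_{i\in I}$ of additive selections is a *$\mathcal T$-representation* if for all $A,B\in\mathcal C(\mathbb R^m)$:

(a) $\sup_il\cdot s_i(A)=h_A(l)$ for all $l\in\mathcal T$;

(b) if $Y(l,A)=Y(l,B)$ for all $l\in\mathcal T$, then $s_i(A)=s_i(B)$ for all $i$.

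The associated *set difference* is $A-_{\mathbf s}B:=\{s_i(A)-s_i(B)\mid i\in I\}$.

Condition (a) ensures that the points suffice to decide the order relation. Condition (b) says that they depend only on the faces relevant to it. The embedding $J_{\mathcal T}$ satisfies both conditions. We compare $A-_{\mathbf s}B$ with
$$D_{\mathcal T}(A,B):=\{y(l,A)-y(l,B)\mid l\in\mathcal T,\ Y(l,A)\text{ and }Y(l,B)\text{ are singletons}\}.$$
For $\mathcal T=\mathcal T_s$ and sets with unique support this is Jahn's difference [2]. For $\mathcal T=S_{m-1}$ its closed convex hull is the Demyanov difference [25].

**Theorem 4.2.** *Let Assumption 2 be fulfilled, let $\mathbf s$ be a $\mathcal T$-representation, and let $A,B\in\mathcal C(\mathbb R^m)$.*

(a) *We have $D_{\mathcal T}(A,B)\subset\operatorname{cl}(A-_{\mathbf s}B)$.*

(b) *Let $m\ge3$. Then the measure $\mu_i$ of each $s_i$ is concentrated on $\mathcal T$. If $A$ and $B$ have unique support on $\mathcal T$, or if all $s_i$ are continuous, then*
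$$\operatorname{cl}\operatorname{co}(A-_{\mathbf s}B)=\operatorname{cl}\operatorname{co}D_{\mathcal T}(A,B).$$

*Proof.* (a) Let both faces in the direction $l\in\mathcal T$ be singletons. Choose indices $i_k$ with $l\cdot s_{i_k}(A+B)\to h_A(l)+h_B(l)$. Then $l\cdot s_{i_k}(A)\to h_A(l)$, and hence $s_{i_k}(A)\to y(l,A)$. The same holds for $B$.

(b) Let $\chi$ be a weight supported outside $\mathcal T$. For large $M$, the functions $u_j\chi+M|u|$ and $M|u|$ are support functions of sets with the same faces on $\mathcal T$. So $s_i(u_j\chi)=0$, and (4) gives $\int\chi\,d\mu_i=0$.

Under either hypothesis, Corollary 3.11 shows that both faces are singletons $\mu_i$-a.e., and that
$$s_i(A)-s_i(B)=\int_{\mathcal T}\big(y(l,A)-y(l,B)\big)\,d\mu_i(l).$$
Together with (a) this proves the claim. $\square$

## 4.2 Directional derivatives

Let $F$ map an open subset of $\mathbb R^N$ into $\mathcal C(\mathbb R^m)$, and fix a point $x$ and a direction $d$. We call $F$ *$\mathbf s$-directionally differentiable* at $x$ in direction $d$ if the limits
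$$DF^{\mathbf s}(x;d)(i):=\lim_{\lambda\downarrow0}\frac1\lambda\big(s_i(F(x+\lambda d))-s_i(F(x))\big)$$
exist uniformly in $i\in I$. For $\mathbf s=J_{\mathcal T}$ this is the $\mathcal{GS}$-directional differentiability of [3, Definition 4.9], and we denote the derivative by $DF^{\mathcal{GS}}(x;d)$.

**Theorem 4.3.** *Let Assumption 2 be fulfilled and let $\mathbf s$ be a $\mathcal T$-representation. The following statements hold at $x$ in direction $d$.*

(a) *Suppose that the values of $F$ have unique support on $\mathcal T$, or that $\mathcal T=S_{m-1}$. If $F$ is $\mathbf s$-directionally differentiable, then it is $\mathcal{GS}$-directionally differentiable.*

(b) *Let $m\ge3$. Suppose that the values of $F$ have unique support on $\mathcal T$, or that all $s_i$ are continuous. If $F$ is $\mathcal{GS}$-directionally differentiable, then it is $\mathbf s$-directionally differentiable, and*
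$$DF^{\mathbf s}(x;d)(i)=\int_{\mathcal T}DF^{\mathcal{GS}}(x;d)(l)\,d\mu_i(l)\qquad\text{for all } i\in I.\tag{17}$$

*Proof.* (a) We first show that
$$\|J_{\mathcal T}(A)-J_{\mathcal T}(B)\|\le\sup_{i\in I}|s_i(A)-s_i(B)|.\tag{18}$$
For sets with unique support on $\mathcal T$ this follows from Theorem 4.2 (a).

Let $\mathcal T=S_{m-1}$ and let $A,B$ be arbitrary. The vector $\operatorname{St}(Y(l,A))-\operatorname{St}(Y(l,B))$ is the $\mu_0$-average over $w$ of $y(w,Y(l,A))-y(w,Y(l,B))$. Each of these vectors lies in $\operatorname{cl}D_{\mathcal T}(A,B)$. To see this, use (1) with directions $l+t_kw_k$ in which both $A$ and $B$ have singleton faces. So (18) again follows from Theorem 4.2 (a).

Now apply (18) to
$$A=\tfrac1\lambda F(x+\lambda d)+\tfrac1{\lambda'}F(x),\qquad B=\tfrac1{\lambda'}F(x+\lambda'd)+\tfrac1\lambda F(x).$$
By additivity and homogeneity, the two sides of (18) are the distances between the difference quotients for $\lambda$ and $\lambda'$ in the two representations. The Cauchy criterion gives the claim.

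(b) By Corollary 3.11 and Theorem 4.2 (b), $s_i(F(\cdot))=\int_{\mathcal T}J_{\mathcal T}(F(\cdot))\,d\mu_i$. As the $\mu_i$ are probability measures, convergence of the difference quotients uniformly in $l$ implies convergence uniformly in $i$, with the limit (17). $\square$

## 4.3 Relation to Jahn's difference and to generalized Steiner sets

Let $m\ge3$ and consider strictly convex sets, as in [2]. By Theorem 4.2, the closure of the set difference of any $\mathcal T_s$-representation lies between Jahn's difference and its convex hull. By Theorem 4.3, all $\mathcal T$-representations have the same directionally differentiable maps with such values, and their derivatives are averages of $DF^{\mathcal{GS}}$. Thus a change of representation cannot weaken the differentiability assumption in the optimality condition of [3, Theorem 4.14], and it cannot supply further first-order information.

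For arbitrary compact convex values and $\mathcal T=S_{m-1}$, no representation makes more maps differentiable than generalized Steiner sets do. For $m\ge3$ the continuous representations make exactly the same maps differentiable. Baier and Farkhi [5, Corollary 4.8] express the Demyanov distance as a supremum over generalized Steiner points. Theorem 4.2 shows that for $m\ge3$ this supremum is unchanged if all continuous additive selections are admitted.

By Theorem 3.10, the only freedom left besides the measure is the tie-breaking rule inside faces which are not singletons. We do not classify these rules, and this is the reason for the extra hypotheses in part (b) of Theorems 4.2 and 4.3. If ties are broken by applying one rotation equivariant additive selection to each face, then Corollary 3.12 forces the Steiner point, and hence the embedding of [3].
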